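# Tight Bounds on the Number of Laplacian Eigenvectors Needed to Represent Clusters Beyond the Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the homogeneous random interconnection model (RIM) of Chen and Hero, $K$ arbitrary clusters are joined by independent edges of probability $p$. The lowest eigenvectors of the unnormalized Laplacian stop representing the clusters when $p$ crosses a threshold. We determine how much is regained by taking more eigenvectors, from anywhere in the spectrum. Let the clusters have linear size and let $p$ be uniform on $[0,1]$. For small fixed $\varepsilon,\delta$ and large graphs, $\Theta(1/(\varepsilon\delta^2))$ eigenvectors always suffice, and are necessary in the worst case, to span the cluster indicators up to squared error $\varepsilon$ with probability $1-\delta$. The lower bound holds even when an oracle that knows the clusters picks the eigenvectors. For $r$ up to a small power of the graph size, the same construction defeats K-means on the unnormalized rows of every set of $r$ eigenvectors. This happens for most $p$ in an interval whose length is $r^{-1/2}$ up to a logarithmic factor.

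**Index Terms:** community detection, eigenvector selection, graph Laplacian, lower bound, phase transition

## I. Introduction

Spectral graph clustering (SGC) embeds the nodes of a graph using a few Laplacian eigenvectors and applies K-means to the embedded points. Its analysis usually rests on showing that these eigenvectors nearly span the cluster indicators. Chen and Hero [1] studied this property under the RIM, where the edges inside clusters are arbitrary and those between clusters are random. They described a phase transition in the interconnection probability $p$. For small $p$, the lowest $K-1$ nontrivial eigenvectors are nearly constant on each cluster. For large $p$, they are not.

At first sight the transition only reflects a poor choice of eigenvectors. For every $p$, the centered cluster indicators of an $n$-node RIM are exact eigenvectors of the expected Laplacian, with eigenvalue $np$. At the transition this eigenvalue merely stops being the lowest nontrivial one. One may therefore hope to extend the positive result of [1] to almost every $p$ by selecting a bounded number of interior eigenvectors. This paper shows that the hope is false and measures by how much.

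Our first contribution is a lower bound. We construct connected unweighted clusters and a fixed interval of $p$ on which the best $r$ eigenvectors typically leave a squared error of order $1/r$, however large the graph is. On an interval of length of order $r^{-1/2}$, the best $r$ eigenvectors can be made almost orthogonal to the indicators. These results hold for clusters of linear size and for $r$ up to a small power of $n$.

Our second contribution is a matching upper bound for arbitrary clusters of linear size. When $p$ is uniform on $[0,1]$, the $r$ eigenvectors with eigenvalues closest to $np$ have squared error above $\varepsilon$ with probability $O((\varepsilon r)^{-1/2})$. This bound involves neither $n$ nor an eigengap, although the noise in the Laplacian has norm of order at least $\sqrt n$.

Sec. II reviews earlier work and Sec. III sets up the problem. Sec. IV states the upper bound, Sec. V gives the construction and the lower bounds, and Sec. VI concludes. Proofs are in the appendix.

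## II. Related Work

### A. Spectral clustering with arbitrary clusters

The RIM was introduced for two clusters in [2] and for $K$ clusters in [1]. Bhaskara et al. [3] proved exact recovery by the Fiedler vector for two arbitrary clusters, under degree and eigengap conditions. These works concern the bottom of the spectrum.

### B. Interior eigenvectors

The closest results concern the adjacency matrix of geometric block models. Avrachenkov, Bobu and Dreveton [4] recover two clusters from one interior eigenvector when its eigenvalue is isolated. For the hard geometric block model they show that isolation holds outside a null set of parameters. Avrachenkov, Sibemberg and Van Werde [5] use a bounded number of eigenvectors from a spectral window, which also accommodates multiple eigenvalues.

In both papers the limiting spectrum is discrete away from zero. For the unnormalized Laplacian, von Luxburg, Belkin and Bousquet [6] showed that the range of the degrees forms an essential spectrum, inside which their convergence theory does not apply. Our bounds cover this case. We know of no earlier tight bound on the number of eigenvectors needed there.

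### C. Origins of the techniques

That a level coupled to a continuum spreads into a resonance is a classical fact of physics [7], and it motivates our construction. Counting eigenvalues by averaging over a parameter follows Wegner [8]. Here the parameter also changes the law of the noise, which we handle with an approximate Cauchy–Riemann equation. Inequality (11) is a form of Kolmogorov's weak-type inequality, given with a classical proof.

## III. Random Interconnection Model and Eigenvector Selection

### A. The model

The $n$ nodes are divided into clusters $V_1,\dots,V_K$, where $K\ge2$, of sizes $n_k\ge n_{\min}\ge\rho n$. The constant $\rho>0$ is fixed. The letters $c,C$, with or without subscripts, denote positive constants that depend only on $\rho$.

Cluster $k$ carries an arbitrary graph with nonnegative weights and Laplacian $L_k=D_k-A_k$. Each pair $e=\{v,w\}$ of nodes in different clusters is an edge independently with probability $p$. The whole graph has adjacency matrix $A$, degrees $d_v$, and Laplacian $L=D-A$.

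Let $P$ be the orthogonal projector onto cluster-wise constant vectors, and let $Q=I-P$. Write $b_e=\mathbf e_v-\mathbf e_w$ and
$$L_0=\bigoplus_k L_k,\qquad R=\bigoplus_k(n_kI-\mathbf 1\mathbf 1^T),\qquad W=\sum_e(A_e-p)b_eb_e^T,$$
where $e$ always ranges over inter-cluster pairs. Then
$$\sum_e b_eb_e^T=nI-\mathbf 1\mathbf 1^T-R\preceq nI,\qquad H:=L-p(nI-\mathbf 1\mathbf 1^T)=L_0-pR+W. \tag{1}$$
On $\mathbf 1^\perp$ we have $H=L-npI$. Both $L_0$ and $R$ annihilate cluster-wise constant vectors. So $np$ lies below the other nontrivial eigenvalues of $\mathbb EL$ exactly when $p<\min_k\lambda_2(L_k)/n_k$. This crossing causes the phase transition. We do not rely on the threshold bounds of [1].

### B. Eigenvector selection

Let the columns of $X\in\mathbb R^{n\times(K-1)}$ be an orthonormal basis of the cluster-wise constant vectors orthogonal to $\mathbf 1$. An *$r$-selection* is a matrix $Y$ with between $1$ and $r$ orthonormal columns, each an eigenvector of $L$ orthogonal to $\mathbf 1$. Its loss is
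$$\mathcal L(Y)=\|(I-YY^T)X\|_F^2=K-1-\|X^TY\|_F^2 .$$
With $K-1$ columns, this is the squared $\sin\Theta$ distance, the quality measure used in [1]. Also
$$\|X^TY\|_F^2=\sum_k\|Y^T\mathbf 1_{V_k}\|^2/n_k .$$
A small value of this sum means that all cluster centroids of $\sqrt nY$ are near the origin, which is the form of breakdown considered in [1].

Let $\mathcal L_r$ be the smallest loss of an $r$-selection. The minimizer may depend on the graph, on $p$, and on the true clusters.

## IV. An Upper Bound for Arbitrary Clusters

Fix an orthonormal eigenbasis of $L$ on $\mathbf 1^\perp$. Let $N(t)$ count its eigenvalues in $[np-t,np+t]$. Let $M(t)$ be the sum of $\|X^Tu\|^2$ over the basis vectors $u$ whose eigenvalues lie outside this interval.

**Theorem 1 (Sufficient number of eigenvectors).** *Fix arbitrary clusters with $n_{\min}\ge\rho n$, and let $p$ be uniform on $[0,1]$.*

*(a) For $t\ge32/\rho$, we have $\mathbb EN(t)\le Ct$ and $\mathbb EM(t)\le C/t$.*

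*(b) Let $1\le r<n$, and let $Y$ consist of the $r$ basis vectors with eigenvalues closest to $np$. For every $\varepsilon>0$,*
$$\mathbb P\big(\mathcal L(Y)>\varepsilon\big)\le\frac{C}{\sqrt{\varepsilon r}},\qquad \mathbb E\mathcal L(Y)\le\frac C{\sqrt r}.$$

Some values of $p$ must be excluded. If the clusters are Erdős–Rényi graphs of density $p$, the graph contains no information about them. Averaging over $p$ measures how many values a single choice of clusters can spoil.

## V. Lower Bounds and Breakdown of Every Selection

### A. The construction

Fix an integer $J\ge40$ and any cluster sizes with $n_{\min}\ge\rho n$. Clusters $2,\dots,K$ are complete graphs. Cluster $1$ is a random bipartite graph, drawn independently of $p$ and of the interconnections.

Put $a'=2\lfloor0.24n_1\rfloor$ and $a=n_1-a'$. Split $V_1$ into $U=\{1,\dots,a\}$ and two sets $U'_+,U'_-$ of size $a'/2$. Give each $v\in U$ the *type* $j(v)=\lceil v/2\rceil\bmod J$, and set
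$$s_v=\frac12+\frac{v}{aJ},\qquad \theta_v=(-1)^v\sqrt{\frac{j(v)}{16J}} .$$
Join $v$ to each node of $U'_\pm$ independently with probability $s_v\pm\theta_v$. Finally, draw $p$ uniformly from
$$I_J=\Big[0.24+\frac{0.12}J,\ 0.24+\frac{0.36}J\Big].$$
We call this the *$J$-ensemble*.

The design has the following heuristic explanation. The numbers $s_v$ place about $J$ nodes of $U$ at each integer degree near $np$. The numbers $\theta_v$ leave expected degrees in $U$ unchanged, but shift the associated eigenvalues by fractions of a unit, so that they have spacing about $1/J$. The interconnections then spread each cluster indicator over a band of width about $J$, which contains about $J^2$ eigenvalues.

### B. The matching lower bound

**Theorem 2 (Necessary number of eigenvectors).** *Let $n\ge C$ and $\max(J^2,r)\le n^{1/200}$. In the $J$-ensemble, with probability at least $3/4$, all clusters are connected and*
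$$\mathcal L_r\ge c\min(1,J^2/r).$$

The ensemble does not depend on $r$. Taking $J=40$ therefore gives a fixed interval of $p$ on which no bounded number of eigenvectors has loss tending to zero in probability. Varying $J$ shows that Theorem 1(b) is tight in both parameters.

**Corollary 1 (Worst-case rates).** *Let $p$ be uniform on $[0,1]$. Let $r_n(\varepsilon,\delta)$ be the least $r$ such that $\mathbb P(\mathcal L_r>\varepsilon)\le\delta$ for all connected unweighted clusters of the given sizes. For fixed $\varepsilon,\delta\in(0,c)$ and all large $n$,*
$$\frac{c}{\varepsilon\delta^2}\le r_n(\varepsilon,\delta)\le\frac{C}{\varepsilon\delta^2}.$$
*For $n\ge C$ and $r\le n^{1/200}$, the maximum of $\mathbb E\mathcal L_r$ over such clusters lies between $c/\sqrt r$ and $C/\sqrt r$.*

### C. Breakdown

When $r$ is well below $J^2$, the breakdown that [1] describes for the lowest eigenvectors occurs for all selections at once.

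**Theorem 3 (Breakdown of every selection).** *Consider the $J$-ensemble with $J^2\le n^{1/200}$.*

*(a) Fix $\varepsilon\in(0,1)$. If $r\le c\varepsilon^5J^2$ and $n$ is large, then with probability at least $1-\varepsilon$ every $r$-selection satisfies $\|X^TY\|_F^2\le\varepsilon$.*

*(b) If $r\le cJ^2/\log^2(J\log n)$, then the following holds with probability $1-o(1)$. For every $r$-selection $Y$, every optimal K-means partition of the rows of $Y$ misclassifies at least $n_{\min}/32$ nodes, under every matching of labels.*

Thus one cluster can spoil all $K-1$ indicator directions, even when the other clusters are complete graphs.

## VI. Conclusion

For clusters of linear size, $r$ well-chosen eigenvectors extend the subspace guarantee of SGC past its phase transition, up to loss $\varepsilon$. The exceptional probability, over $p$ and the interconnections, has worst-case order $(\varepsilon r)^{-1/2}$, and no selection rule improves this order.

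The results concern the unnormalized Laplacian. The upper bound controls the span of the eigenvectors, and does not assert that K-means on all of them succeeds. The lower bounds are not information-theoretic, and do not cover nonlinear steps such as row normalization. We have not optimized the exponent $1/200$, and we do not know whether the logarithm in Theorem 3(b) is needed.

## Appendix

### A. Proof of Theorem 1

Here $\mathbb E_p$ denotes expectation at a fixed $p$. For $t\ge32/\rho$ and $y\in[0,1]$, define
$$B=tI+yR,\qquad Z=H-iB,\qquad G=Z^{-1},\qquad \eta=t+yn_{\min}.$$
The matrix $G$ is complex symmetric, $\|G\|\le1/t$, and $\operatorname{Im}G=G^*BG\succeq0$. Also $B\succeq tP+\eta Q$. Put $S=\operatorname{tr}\operatorname{Im}G$.

For a real vector $b$, Cauchy–Schwarz gives
$$|b^TGb|^2\le(b^TB^{-1}b)\operatorname{Im}(b^TGb),\qquad\text{and hence}\qquad |b^TGb|\le b^TB^{-1}b. \tag{2}$$
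Since $\|Pb_e\|^2\le2/n_{\min}$ and $\eta\le2tn_{\min}$,
$$b_e^TB^{-1}b_e\le\min(2/t,\,6/\eta). \tag{3}$$
For real $|\sigma|\le1$, let $G_\sigma=(Z+\sigma b_eb_e^T)^{-1}$. This matrix also satisfies (2). Moreover $G_\sigma b_e=Gb_e/(1+\sigma b_e^TGb_e)$, and the denominator has modulus at least $1/2$.

*Step 1: an approximate Cauchy–Riemann equation.* Let $\Phi$ be holomorphic on matrices with negative definite imaginary part, and put $\varphi(p,y)=\mathbb E_p\Phi(Z)$. We claim that
$$|\partial_p\varphi+i\partial_y\varphi|\le\mathbb E_p\sum_e\max_{|\sigma|\le1}\big|\partial_\sigma^2\Phi(Z+\sigma b_eb_e^T)\big|. \tag{4}$$
The same holds with imaginary parts taken inside both absolute values.

Write $Z=L_0+W-(p+iy)R-itI$. The dependence through $p+iy$ cancels on the left of (4), leaving the derivative of the law of $W$. Freeze all edges except $e$, and let $F$ denote $\Phi$ as a function of $A_e-p$. Edge $e$ contributes the expectation of
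$$\frac{d}{dp}\big[pF(1-p)+(1-p)F(-p)\big]=\int_{-p}^{1-p}F'-\big[pF'(1-p)+(1-p)F'(-p)\big].$$
This is a difference of two averages of $F'$ over an interval of length one, so its modulus is at most $\max|F''|$. The same reasoning applies to $\operatorname{Im}F$, which proves the claim.

*Step 2: counting eigenvalues.* Take $\Phi=\operatorname{tr}\log Z$, with the principal branch. Then $\operatorname{Im}\Phi\in(-\pi n,0)$ and $i\partial_y\Phi=\operatorname{tr}(RG)$. Further, $\partial_\sigma^2\Phi=-(b_e^TG_\sigma b_e)^2$. By (2) and (3),
$$|\operatorname{Im}\partial_\sigma^2\Phi|\le\frac4t\|B^{1/2}G_\sigma b_e\|^2\le\frac{16}t\operatorname{Im}(b_e^TGb_e).$$
By (1), the sum over $e$ is at most $16nS/t$. On the other hand, $\operatorname{tr}(R\operatorname{Im}G)\ge\rho n(S-K/t)$. Integrating the imaginary version of (4) over $p$ gives
$$(\rho-16/t)\,\mathbb ES\le\pi+\rho K/t .$$
Therefore
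$$\mathbb ES\le9/\rho\qquad\text{for every }y\in[0,1]. \tag{5}$$
At $y=0$ we have $N(t)\le2tS$, which proves the first bound in (a).

*Step 3: the mass outside the band.* Let $x$ be a column of $X$. Take $\Phi=1+it\,x^TGx$ and $\psi=\operatorname{Re}\Phi\in[0,1]$. Since
$$\operatorname{Im}(x^TGx)=\|B^{1/2}Gx\|^2\ge\eta\|QGx\|^2+t|x^TGx|^2$$
and $t\operatorname{Im}(x^TGx)=1-\psi$, we get $t\eta\|QGx\|^2\le\psi(1-\psi)\le\psi$.

Next, $\partial_\sigma^2\Phi=2it(b_e^TG_\sigma x)^2\,b_e^TG_\sigma b_e$. Splitting $Gx$ into $QGx+PGx$ gives
$$|\partial_\sigma^2\Phi|\le Ct\,|b_e^TGb_e|\Big(|b_e^TQGx|^2+\frac1{nt^2}\Big).$$
By (1)–(3) and Cauchy–Schwarz, $\sum_e|b_e^TGb_e|\le\sqrt{6n^3S/\eta}$. Hence the sum in (4) is at most
$$\frac{Cn}{\eta^2}\psi+\frac Ct\sqrt{\frac Sy}.$$
At $p=0$ and $p=1$ we have $W=0$, so $Zx=-itx$ and $\Phi=0$. Thus $\partial_p\varphi$ integrates to zero over $p$. With $\Psi(y)=\mathbb E\psi$, inequalities (4) and (5) yield
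$$|\Psi'(y)|\le\frac{Cn}{\eta^2}\Psi(y)+\frac C{t\sqrt y}.$$
Since $\int_0^1n\eta^{-2}dy\le1/(\rho t)\le1$, Gronwall's inequality gives $\Psi(0)\le C(\Psi(1)+1/t)$.

To bound $\Psi(1)$, put $\xi=Wx$. From $Zx=\xi-itx$ we get $itGx=G\xi-x$. Using this twice gives $\Phi=(\xi^TG\xi-\xi^Tx)/(it)$. At $y=1$, by (2),
$$\psi=\frac{\operatorname{Im}(\xi^TG\xi)}t\le\frac1t\Big(\frac{\|\xi\|^2}{n_{\min}}+\frac{\|P\xi\|^2}t\Big).$$
Independence of the edges and (1) give $\mathbb E_p\|\xi\|^2\le n/2$ and $\mathbb E_p\|P\xi\|^2\le1/(2\rho)$. So $\Psi(1)\le C/t$, and therefore $\Psi(0)\le C/t$.

At $y=0$, we have $\psi=\sum_u(x^Tu)^2\lambda_u^2/(\lambda_u^2+t^2)$, where $Hu=\lambda_uu$. Each term with $|\lambda_u|>t$ is at least $(x^Tu)^2/2$. Summing over the columns of $X$ completes (a).

*Step 4: part (b).* If $N(t)\le r$, then $\mathcal L(Y)\le M(t)$. Markov's inequality gives
$$\mathbb P(\mathcal L(Y)>\varepsilon)\le Ct/r+C/(t\varepsilon).$$
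We may assume $\varepsilon\le K$. Take $t=\sqrt{r/\varepsilon}$. If this is below $32/\rho$, then $\varepsilon r\le C$ and the claimed bound is trivial. Integration over $\varepsilon\in(0,K)$ gives the bound on the mean. ∎

### B. Two lemmas for the lower bounds

The first lemma shows that, for most $p$, an approximate eigenvector at $np$ is close in $\ell^1$ to a cluster-wise constant vector.

**Lemma 1.** *For any unweighted clusters, define*
$$\omega(p)=n^{-1/2}\max\big\{\|Qf\|_1:\ \|f\|\le1,\ \|(L_0-pR)f\|\le n^{3/4}\big\}.$$
*Then $\int_0^1\omega(p)\,dp\le Cn^{-1/36}$.*

*Proof.* Fix $k$, put $m=n_k$, and let $z$ be the restriction of $Qf$ to $V_k$. Then $\|(L_k/m-p)z\|\le\varepsilon_0:=n^{-1/4}/\rho$. Let $\Pi_p$ be the spectral projector of $L_k/m$ on $[p-\tau,p+\tau]$, where $\tau\le1$. We have $\|(I-\Pi_p)z\|\le\varepsilon_0/\tau$ and $\|A_k\|\le m$, so
$$\|(D_k/m-p)z\|\le2\varepsilon_0/\tau+\|A_k\Pi_p\|_F/m .$$
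Let $\nu_p$ count the diagonal entries of $D_k/m$ within $\alpha$ of $p$. Applying Cauchy–Schwarz separately to those nodes and to the others gives
$$\|z\|_1\le\sqrt{\nu_p}+\sqrt m\,\|(D_k/m-p)z\|/\alpha .$$
By Fubini, $\int\nu_p\,dp\le2\alpha m$ and $\int\|A_k\Pi_p\|_F^2\,dp\le2\tau\|A_k\|_F^2\le2\tau m^2$. Summing over $k$,
$$\int_0^1\omega\,dp\le C\Big(\sqrt\alpha+\frac{\varepsilon_0/\tau+\sqrt\tau}\alpha\Big).$$
Take $\tau=n^{-1/6}$ and $\alpha=n^{-1/18}$. ∎

From now on we work in the $J$-ensemble, with $J^2\le n^{1/200}$ and $n$ large. With probability $1-o(1)$, any two nodes of $U$ have a common neighbor in $V_1$ and every node of $U'_\pm$ has a neighbor in $U$. Cluster 1 is then connected.

*Cells and levels.* For $p\in I_J$, put
$$s=\frac{n_1p}{a'},\qquad \Gamma=\sum_{v\in U}s_v-n_1p,\qquad \kappa=\frac{a'}{16\Gamma},$$
$$\phi_j=16\kappa s(1-s)+(K-1)p-\frac{\kappa j}J .$$
Up to errors $O(1/n)$, we have $s\in[\frac12+\frac1{4J},\frac12+\frac3{4J}]$ and $\Gamma/n_1\in[0.0175,0.0235]$. Thus $\kappa\in[1,2]$.

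A *cell* is a pair of integers $(d,j)$ with $0\le j<\lfloor J/\kappa\rfloor$ whose *level* $E=d-np-\phi_j$ satisfies $|E|\le n^{1/4}$. Consecutive levels differ by at least $1/J$ and at most $4/J$.

A *candidate* is an even $v\in U$ with $|s_v-s|\le n^{-1/2}$. Every type has at least $c\sqrt n$ candidates. For a candidate $v$, define the vector $\zeta_v$ by
$$\zeta_{v,l}=n^{-1/2}\sum_{w\in V_l}(A_{vw}-p),\qquad l=2,\dots,K.$$
The candidate has *role* $1$ if $\|\zeta_v\|_\infty\le1/(4K)$, and role $l\ge2$ if $\|\zeta_v-\mathbf e_l\|_\infty\le1/(4K)$. A cell $(d,j)$, or its level, is *good* if each of the $K$ roles is held by a candidate of type $j$ and degree $d$.

Condition on $p$. By the central limit theorem, a candidate has any given role with probability at least $c$. Its degree inside $V_1$ is independent of its role. That degree is a sum of two independent binomials with success probabilities in $[1/4,4/5]$ and total mean $n_1p+O(\sqrt n)$. By the de Moivre–Laplace local theorem, the candidate has the given role and degree $d$ with probability at least $c/\sqrt n$.

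Distinct candidates involve disjoint sets of random edges. Dividing the candidates of type $j$ into $K$ groups, one for each role, shows that each cell is good with probability at least some $q=q(\rho)>0$.

When balls are placed independently into bins, nondecreasing functions of disjoint groups of occupancy numbers are negatively associated [9]. We apply this with candidates as balls and triples (degree, type, role) as bins. For any fixed set of $\ell$ cells, conditionally on $p$, it gives
$$\mathbb P(\text{none is good})\le(1-q)^\ell,\qquad \operatorname{Var}(\#\text{good})\le\mathbb E(\#\text{good}). \tag{6}$$

**Lemma 2.** *With probability $1-o(1)$, every good level $E$ has a set $\mathcal G_E$ of $K-1$ vectors of the form $\mathbf e_v-\mathbf e_{v'}$, with $v,v'\in U$, such that*
$$\|Pf\|\le2\max_{g\in\mathcal G_E}|g^T(H-E)f|+n^{-1/50} \tag{7}$$
*for all $f\perp\mathbf 1$ with $\|f\|\le1$ and $\|Hf\|\le n^{1/4}$.*

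*Proof.* The summands of $W$ have norm at most $2$, and their matrix variance is at most $n/2$. The matrix Bernstein inequality [10] gives $\mathbb P(\|W\|\ge t)\le2n\exp(-t^2/(n+4t/3))$. So $\|W\|\le n^{2/3}$ with probability $1-o(1)$.

Lemma 1, applied conditionally on the clusters, gives $\mathbb P(\omega(p)>n^{-1/40})\le CJn^{-1/360}=o(1)$. By (1), we may therefore assume that every $f$ in the statement satisfies
$$\|Qf\|_1\le n^{1/2-1/40}. \tag{8}$$

Fix $p$. For $w\notin U$, let $\Gamma_w=\mathbb E_pd_w-np$, where the expectation includes the cluster edges. This equals $\Gamma+O(1)$ on $U'_\pm$, since $|\sum_v\theta_v|\le1$. It equals $n_l(1-p)-1$ on $V_l$ for $l\ge2$. In all cases $\Gamma_w\ge cn$.

For distinct candidates $v,v'$ of the same type $j$, put $g=\mathbf e_v-\mathbf e_{v'}$. Define $h$ by $h_w=(A_{vw}-A_{v'w})/\Gamma_w$ off $U$, and $h=0$ on $U$. Thus $\|h\|_\infty\le C/n$. We claim that with probability $1-o(1)$, for all such pairs, all nodes $w$, and all columns $x$ of $X$,
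$$|d_w-\mathbb E_pd_w|\le\sqrt n\log n,\qquad \|Ah-\phi_jg\|_\infty\le\frac{C\log n}{\sqrt n},\qquad |h^TWx|\le\frac{C\log^2n}{\sqrt n}. \tag{9}$$
Each bound follows from Hoeffding's inequality with failure probability $e^{-c\log^2n}$, which allows a union bound. The first is immediate.

For the second, $(Ah)_i=\sum_{w\notin U}A_{iw}(A_{vw}-A_{v'w})/\Gamma_w$ is a sum of independent terms of size $O(1/n)$. If $i\notin\{v,v'\}$, its mean is $O(n^{-1/2})$, because $\theta_v=\theta_{v'}$ and $|s_v-s_{v'}|\le2n^{-1/2}$. If $i=v$, its mean is
$$\sum_{w\notin U}\frac{\mathbb E_pA_{vw}\,(1-\mathbb E_pA_{v'w})}{\Gamma_w}=\frac{a'}\Gamma\big(s(1-s)-\theta_v^2\big)+(K-1)p+O(n^{-1/2})=\phi_j+O(n^{-1/2}).$$
The case $i=v'$ is the same with the opposite sign.

For the third, let $\xi'_w$, for $w\notin U$, be $(Wx)_w$ with the terms of the pairs $\{w,v\}$ and $\{w,v'\}$ removed. Since $\|x\|_\infty\le C/\sqrt n$, we have $h^TWx=h^T\xi'+O(n^{-1/2})$. The vector $\xi'$ is independent of $h$, and $\|\xi'\|_\infty\le\log n$ by Hoeffding's inequality. The entries of $h$ are independent with means $O(n^{-3/2})$. Applying the inequality again, conditionally on $\xi'$, proves (9).

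Suppose now that $d_v=d_{v'}=d$. Since $U$ contains no edges, $Ag$ is supported off $U$, where it equals $(\Gamma_wh_w)_w$. Hence
$$(L-np)g=(d-np)g-Ag,\qquad (L-np)h=Ag+(D-\mathbb E_pD)h-Ah .$$
Adding these identities and using (9) gives
$$(L-np)(g+h)=Eg+z,\qquad \|z\|_\infty\le Cn^{-1/2}\log n .$$
Write $f=x+Qf$ with $x=Pf$. We have $Hx=Wx$, $HQf=(L-np)Qf$ and $Qg=g$. Therefore
$$g^T(H-E)f=g^TWx+h^TWx+z^TQf-h^THf .$$
By (8), (9) and $\|h\|\le C/\sqrt n$, the last three terms have total modulus at most $\frac12n^{-1/50}$.

In a good cell, choose a node $v_l$ of each role $l$, and let $\mathcal G_E=\{\mathbf e_{v_l}-\mathbf e_{v_1}:l\ge2\}$. Write $x^{(l)}$ for the value of $x$ on $V_l$, so that
$$(Wx)_v=\sqrt n\sum_{l\ge2}\zeta_{v,l}\,(x^{(1)}-x^{(l)}).$$
Choose $l$ maximizing $|x^{(1)}-x^{(l)}|$, and take $g=\mathbf e_{v_l}-\mathbf e_{v_1}$. The definition of the roles gives
$$|g^TWx|\ge\tfrac12\sqrt n\,|x^{(1)}-x^{(l)}|\ge\tfrac12\|x-x^{(1)}\mathbf 1\|\ge\tfrac12\|x\|,$$
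where the last step uses $x\perp\mathbf 1$. This proves (7). ∎

### C. Proof of Theorem 2 and Corollary 1

Since $|I_J|=0.24/J$, Theorem 1(a) gives $\mathbb EM(t)\le CJ/t$ in the $J$-ensemble.

Let $T=C_1\max(J,r/J)$, with $C_1$ large. Fix a column $x$ of $X$, and let $\mu=\sum_u(x^Tu)^2\delta_{\lambda_u}$ be its spectral measure for $H$. Let $\mu'$ be the restriction of $\mu$ to $\{|\lambda|>T/2\}$, with total mass $\tau$. Markov's inequality gives $\tau\le C_0J/T\le1/2$ with probability at least $0.9$.

The interval $[T,2T]$ contains at least $TJ/5$ levels. By (6) and Chebyshev's inequality, at least $qTJ/10$ of them are good, with probability at least $0.9$. We work on these two events, together with connectivity and the event of Lemma 2. Their intersection has probability at least $3/4$.

*Step 1: testing a good level.* Let $\beta=1/(3J)$. The windows $\Delta_E=[E-\beta,E+\beta]$ around distinct levels are disjoint. For a good $E\in[T,2T]$, let $\Pi$ be the spectral projector of $H$ on $\Delta_E$, and put
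$$f=\beta(H-E)^{-1}(I-\Pi)x,$$
with the inverse taken on the range of $I-\Pi$. Then $f\perp\mathbf 1$, $\|f\|\le1$ and $\|Hf\|\le\beta+2T\le n^{1/4}$. Each $g\in\mathcal G_E$ is orthogonal to $x$, so $g^T(H-E)f=-\beta g^T\Pi x$. Since $\|Pf\|\ge|x^Tf|$, inequality (7) gives
$$\Big|\int_{\Delta_E^c}\frac{d\mu(\lambda)}{\lambda-E}\Big|\le\sqrt{8\mu(\Delta_E)}+3Jn^{-1/50}. \tag{10}$$
The contribution of $[-T/2,T/2]$ to this integral has modulus at least $1/(5T)$. Call $E$ *exceptional* if the contribution of $\mu'$ has modulus above $1/(10T)$.

*Step 2: few levels are exceptional.* For $\operatorname{Im}z>0$, let $m(z)=\int(\lambda-z)^{-1}d\mu'(\lambda)$. For every $\alpha>0$,
$$\operatorname{Leb}\{\lambda\in\mathbb R:\ |m(\lambda+i\beta)|\ge\alpha\}\le2\pi\tau/\alpha . \tag{11}$$
To see this, put $F=im/(m+i\alpha)$. This rational function is holomorphic in the upper half-plane. There it satisfies $\operatorname{Im}F\ge0$, and $\operatorname{Im}F\ge1/2$ wherever $|m|\ge\alpha$. At infinity $F(z)=-\tau/(\alpha z)+O(|z|^{-2})$. Closing the contour gives $\int\operatorname{Im}F(\lambda+i\beta)\,d\lambda=\pi\tau/\alpha$, which implies (11).

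If $z\in\Delta_E+i\beta$, then $|z-E|\le2\beta$. Checking the cases $\lambda\in\Delta_E$ and $\lambda\notin\Delta_E$ gives
$$\Big|\frac{\mathbf 1\{\lambda\notin\Delta_E\}}{\lambda-E}-\frac1{\lambda-z}\Big|\le\frac{6\beta}{|\lambda-z|^2}=6\operatorname{Im}\frac1{\lambda-z}.$$
So an exceptional level forces $|m|\ge1/(70T)$ on all of $\Delta_E+i\beta$. By (11), the number of exceptional levels is at most $210\pi\tau TJ\le210\pi C_0J^2$. This is at most $qTJ/20$ when $C_1$ is large.

*Step 3: the missed mass.* At least $qTJ/20$ good levels are not exceptional. Since $TJ\le C_1n^{1/200}$, the last term of (10) is below $1/(20T)$. Each of these levels therefore has $\mu(\Delta_E)\ge1/(3200T^2)$.

The eigenvalues of an $r$-selection meet at most $r\le TJ/C_1\le qTJ/40$ windows. The selection is orthogonal to the eigenspaces of all other windows. Hence
$$\mathcal L_r\ge\frac{qTJ}{40}\cdot\frac1{3200T^2}\ge c\min(1,J^2/r).$$
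This proves Theorem 2.

The upper bounds of Corollary 1 follow from Theorem 1(b). For the lower bounds, averaging gives a fixed choice of connected clusters for which the conclusion of Theorem 2 has conditional probability at least $3/4$. With $p$ uniform on $[0,1]$, that conclusion has probability at least $0.18/J$. Take $J=\lfloor0.1/\delta\rfloor$ for the first claim, and $J=\max(40,\lfloor\sqrt r\rfloor)$ for the second. ∎

### D. Proof of Theorem 3

Let $32/\rho\le t\le n^{1/5}$. List the levels that are at least $-t$ as $E_1<E_2<\cdots$, and let $i_0\le3tJ$ be the first index with $E_{i_0}\ge t$. For $i\le i_0$, let $\ell_i$ be the least $\ell\ge1$ such that $E_{i+\ell-1}$ is good, capped at $\lceil\log^2n\rceil$.

By (6), $\mathbb P(\ell_i>\ell)\le(1-q)^\ell$. Thus $\mathbb E\sum_i\ell_i^4\le CtJ$, and with probability $1-o(1)$ the cap is never reached. Let $\Lambda$ be the largest sum of at most $r$ of the numbers $\ell_i^2$.

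Let $Y$ be an $r$-selection, and let $\gamma_0\le1$ be its largest squared row norm. Assign each column $u$ with $|\lambda_u|\le t$ to the first $i$ with $E_i\ge\lambda_u$. The good level $E=E_{i+\ell_i-1}$ lies within $4\ell_i/J$ of $\lambda_u$, so (7) gives
$$\|X^Tu\|^2\le\frac{128\,\ell_i^2}{J^2}\sum_{g\in\mathcal G_E}(g^Tu)^2+2n^{-1/25}.$$
For each $g$ we have $\|Y^Tg\|^2\le4\gamma_0$. At most $r\le J^2$ indices $i$ are used. Therefore, with probability $1-o(1)$, all $r$-selections satisfy
$$\|X^TY\|_F^2\le C\gamma_0\Lambda/J^2+M(t)+n^{-1/30}. \tag{12}$$

*Part (a).* Take $t=C_2J/\varepsilon^2$, with $C_2$ large. By Markov's inequality, each of the bounds $M(t)\le\varepsilon/3$ and $\sum_i\ell_i^4\le CJ^2/\varepsilon^3$ fails with probability at most $\varepsilon/3$. Cauchy–Schwarz then gives $\Lambda\le CJ\sqrt r\,\varepsilon^{-3/2}$. If $r\le c\varepsilon^5J^2$, the right side of (12) is at most $\varepsilon$.

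*Part (b).* Take $t=J\log^3n$. With probability $1-o(1)$, we have $M(t)\le\log^{-2}n$ and $\max_i\ell_i\le C\log(J\log n)$. The assumption on $r$ and (12) give
$$\|X^TY\|_F^2\le\gamma_0/16+2\log^{-2}n. \tag{13}$$

The K-means cost of a partition $\{\widehat V_k\}$ is $\|Y\|_F^2$ minus its *gain* $\sum_k\|Y^T\mathbf 1_{\widehat V_k}\|^2/|\widehat V_k|$. Let $\gamma$ be the largest gain. Refining a partition does not decrease its gain, so every set $V'$ of nodes satisfies
$$\|Y^T\mathbf 1_{V'}\|^2\le\gamma|V'|. \tag{14}$$
Singletons give $\gamma_0\le\gamma$. By (14), the $i$-th largest positive entry of a column of $Y$ is at most $\sqrt{\gamma/i}$, and likewise for the moduli of its negative entries. Columns have unit norm, so $1\le2\gamma(1+\log n)$. With (13), this gives $\|X^TY\|_F^2\le\gamma/8$ for large $n$.

Suppose that an optimal partition misclassifies $\nu<n_{\min}/32$ nodes under some matching of labels. Then $|\widehat V_k|\ge n_k/2$ for all $k$. Write
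$$\mathbf 1_{\widehat V_k}=\mathbf 1_{V_k}+\mathbf 1_{\widehat V_k\setminus V_k}-\mathbf 1_{V_k\setminus\widehat V_k}.$$
The triangle inequality and (14) yield
$$\sqrt\gamma\le\sqrt2\,\|X^TY\|_F+2\sqrt{2\gamma\nu/n_{\min}}<\tfrac12\sqrt\gamma+\tfrac12\sqrt\gamma,$$
a contradiction. ∎
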